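# Critical Angles for the Solvability of Co-Variational Inequality Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the co-variational inequality problem $-J(N(x))\in\partial\phi(g(x))$ in an infinite-dimensional real Hilbert space. The mappings $J,N,g$ are single-valued, strongly monotone and Lipschitz continuous, and $\phi$ is a proper lower semicontinuous convex functional with bounded domain. The angle of each mapping is the arccosine of the ratio of its two constants, and $\Theta$ is the sum of the three angles. Monotone operator theory gives a solution when $\Theta\le\pi/2$. We obtain one whenever $\Theta<\pi-\vartheta(\phi)$, where $\vartheta(\phi)\in[0,\pi/2]$ is an asymptotic invariant of $\phi$, and we show that this bound cannot be raised on any ellipsoid. For the indicator of a set, the bound equals $\pi$ exactly when the set is a Hausdorff limit of convex sets of revolution about finite-dimensional axes. Our main result shows that nothing short of compactness works beyond $\pi$: for any three angles with $\Theta>\pi$, all problems with these angles are solvable if and only if $\phi$ has compact sublevel sets.

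**Keywords:** co-variational inequality, resolvent equation, operator angle, measure of noncompactness, nonexistence

**MSC:** 47J20, 49J40, 47H08, 47H05

## 1. Introduction

Existence theorems for variational inequalities in infinite dimensions usually rest on monotonicity, as in the work of Stampacchia [1], on compactness, or on a mixture of the two such as the pseudomonotonicity of Brezis [2]. Some assumption of this kind is needed. In 1985, Lin and Sternfeld [3] constructed a Lipschitz self-mapping without approximate fixed points on every noncompact bounded closed convex set. In Hilbert space this gives an unsolvable variational inequality with a Lipschitz operator. In 1989, Frasca and Villani [4] found an affine example on a ball.

In 2000, Alber and Yao [5] introduced co-variational inequalities. Recently, Rizvi, Rahaman and Ali [6] treated a version in which a strongly monotone Lipschitz mapping $J$ is applied to a Lipschitz mapping $N$, and the constraint is imposed through a strongly accretive Lipschitz mapping $g$. They close by asking for milder conditions that can be checked. We study how far an existence theorem for their problem can reach, even in Hilbert space and with $N$ strongly monotone as well.

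A mapping that is $\alpha$-strongly monotone and $\lambda$-Lipschitz turns every chord by at most $\arccos(\alpha/\lambda)$. Such bounds add under composition, an idea found in Gustafson [7] and developed through scaled relative graphs in [8, 9]. If the angles of $J,N,g$ have sum $\Theta\le\pi/2$, the problem is therefore monotone. For larger $\Theta$ its operator can be an obtuse rotation in infinitely many planes, which is not even pseudomonotone. Comparing chord angles with those of $\partial\phi$, in the manner of [9], does not help on a ball, whose normal cone mapping has chord angles arbitrarily close to $\pi/2$.

Motivated by this gap, we prove the following for single-valued data and a fixed convex $\phi$ with bounded domain.

- Solutions exist and form a compact set when $\Theta<\pi-\vartheta(\phi)$ (Theorem 2).
- For $g=I$, the bounded closed convex sets on which every problem has a nonempty compact solution set are exactly the Hausdorff limits of convex sets of revolution (Theorem 3).
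- If $\phi$ has a noncompact sublevel set, then for any three angles with $\Theta>\pi$ some problem has not even approximate solutions (Theorem 4).
- Every number in $[\pi/2,\pi]$ is the exact solvability threshold of an explicit set (Theorem 5).

For instance, consider all problems in which the three ratios $\alpha/\lambda$ are at least $c\in(0,1)$. They are all solvable on every bounded closed convex set exactly when $c\ge\sqrt3/2$. They are all solvable on a ball if $c>1/2$. If $c<1/2$, they are all solvable only on compact sets.

The existence proof uses a continuation argument of Furi, Martelli and Vignoli [10]. The counterexamples combine [3] with slow logarithmic twists, as in John [11], and with the device used by Lemberg [12] to prove Krivine's theorem [13].

## 2. Preliminaries

Throughout, $H$ is an infinite-dimensional real Hilbert space and $\phi:H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, with bounded domain. The graph of $\partial\phi$ is denoted by $G_\phi$. A statement about a nonempty bounded closed convex set $K$ refers to its indicator functional.

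The proximal mapping $P_\rho=(I+\rho\partial\phi)^{-1}$, $\rho>0$, is nonexpansive and has bounded range. It is the gradient of the convex function
$$f_\rho(z)=\max_y\{\langle z,y\rangle-\tfrac12\|y\|^2-\rho\phi(y)\},$$
see [14]. We write $P=P_1$. The angle $\angle(u,v)\in[0,\pi]$ between nonzero vectors obeys the triangle inequality, and
$$\|u+v\|\ge\cos(\omega/2)\,(\|u\|+\|v\|)\qquad\text{if }\angle(u,v)\le\omega\le\pi. \tag{1}$$

The following known results will be used.

**Proposition 1** ([15]) For bounded $A\subset H$, let $\nu(A)$ be the infimum of the numbers $d$ such that finitely many sets of diameter at most $d$ cover $A$. Then $\nu$ vanishes exactly on relatively compact sets, is subadditive under sums of sets, and is unchanged on passing to the closed convex hull. An $L$-Lipschitz mapping multiplies $\nu$ by at most $L$. A decreasing sequence of nonempty bounded closed sets with $\nu\to0$ has nonempty compact intersection.

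**Theorem 1** ([3]) If a convex subset $C$ of a normed space is not totally bounded, there is a Lipschitz mapping $\Gamma_0:C\to C$ with $\inf_{\xi\in C}\|\xi-\Gamma_0\xi\|>0$.

**Proposition 2** (Brunel and Sucheston [16]) Let $(e_n)$ be bounded in $H$ and let $f:H\to\mathbb R$ be Lipschitz on bounded sets. After passing to a subsequence, for every $p$ the numbers $f(\sum_{i=1}^pa_ie_{n_i})$, $n_1<\dots<n_p$, converge as $n_1\to\infty$, uniformly for $a$ in bounded subsets of $\mathbb R^p$.

In [16], $f$ is a norm. The same proof applies here: use Ramsey's theorem for each rational $a$, diagonalize, and conclude by equicontinuity.

**Definition 1** For $\theta\in[0,\pi/2)$, the class $\mathcal M(\theta)$ consists of the mappings $S:H\to H$ for which some $\lambda>0$ satisfies
$$\|Sx-Sy\|\le\lambda\|x-y\|,\qquad\langle Sx-Sy,x-y\rangle\ge\lambda\cos\theta\,\|x-y\|^2,\qquad\forall x,y\in H.$$

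These classes increase with $\theta$, and they are preserved by positive scaling and by adding constants. Each $S\in\mathcal M(\theta)$ is a bijection with a strongly monotone Lipschitz inverse, and
$$\angle(Sx-Sy,x-y)\le\theta,\qquad x\ne y. \tag{2}$$

**Definition 2** Let $(y_n,y_n^*)\in G_\phi$ converge weakly to $(y,y^*)$, and put $p_n=y_n-y$ and $q_n=y_n^*-y^*$. Suppose that
$$\|p_n\|\to a,\qquad\|q_n\|\to b,\qquad\langle p_n,q_n\rangle\to ab\cos\vartheta,\qquad\vartheta\in[0,\pi]. \tag{3}$$
If $ab>0$, we call $\vartheta$ an asymptotic angle of $\phi$. The *essential angle* $\vartheta(\phi)$ is the supremum of the asymptotic angles, or $0$ if there are none.

Every bounded sequence in $G_\phi$ has a subsequence satisfying (3). Passing to a further subsequence, we may and shall assume that the projections of $p_n,q_n$ onto $\operatorname{span}\{p_j,q_j:j<n\}$ tend to zero. Then, as $n,m\to\infty$ with $n\ne m$,
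$$\|y_n-y_m\|^2\to2a^2,\qquad\|y_n^*-y_m^*\|^2\to2b^2,\qquad\langle y_n-y_m,y_n^*-y_m^*\rangle\to2ab\cos\vartheta. \tag{4}$$
Monotonicity of $\partial\phi$ now gives $\vartheta(\phi)\le\pi/2$.

Fix $\theta_1\in(0,\pi/2)$ and $\theta_2,\theta_3\in[0,\pi/2)$, and put $\Theta=\theta_1+\theta_2+\theta_3$. Given $J\in\mathcal M(\theta_1)$, $N\in\mathcal M(\theta_2)$ and $g\in\mathcal M(\theta_3)$, we seek $x\in H$ such that
$$\langle J(N(x)),y-g(x)\rangle\ge\phi(g(x))-\phi(y),\qquad\forall y\in\operatorname{dom}\phi. \tag{5}$$
We call (5) a *problem of type* $(\theta_1,\theta_2,\theta_3)$. It says that $(g(x),-J(N(x)))\in G_\phi$. It *has no approximate solutions* if the distance from this pair to $G_\phi$ is bounded away from zero for $x\in H$.

**Special cases.** Problem (5) is problem (1) of [6] with $T(x)=\{x\}$, $f=I$, and $N,\phi$ independent of their second arguments. If $\theta_3=0$, then $g$ is a positive multiple of $I$ plus a constant, and a change of variable makes $g=I$. If also $J=I$, we recover the classical strongly monotone mixed variational inequality.

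**Remark 1** We do not use Theorem 2 of [6], which does not hold as printed. On $\mathbb R$, take $N\equiv1$, $\phi\equiv0$, and let all other mappings be identities. Its hypotheses hold with $\mu=3$ and all other constants equal to $1$, but there is no solution. The cause is inequality (20) of that paper, whose denominator contains $\mu+\sqrt{\cdots}$ where the preceding line leads to $1-\mu-\sqrt{\cdots}$.

With $F=J\circ N\circ g^{-1}$, we associate to (5) the resolvent equation
$$F(Pz)+z-Pz=0. \tag{6}$$

## 3. Resolvent equation and existence result

**Lemma 1** A point $x$ solves (5) if and only if $g(x)=Pz$ for a solution $z$ of (6).

*Proof.* The mapping $z\mapsto(Pz,z-Pz)$ carries $H$ onto $G_\phi$, and (5) says that $(y,-F(y))\in G_\phi$ for $y=g(x)$. □

Call a continuous mapping $\Phi:H\to H$ *stably solvable* if the equation $\Phi(z)=h(z)$ has a solution for every continuous $h:H\to H$ with relatively compact range. The identity is stably solvable by Schauder's theorem. The next lemma is a form of the perturbation theorem of [10].

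**Lemma 2** Let $\Phi$ be stably solvable, let $\Phi-I$ have bounded range, and suppose that $\nu(\Phi(A))\ge c\,\nu(A)$ for all bounded $A$. If $\Psi$ has bounded range and is $c'$-Lipschitz with $c'<c$, then $\Phi-\Psi$ is stably solvable.

*Proof.* Given $h$, put $\Xi=\Psi+h$ and
$$C_0=\overline{\operatorname{conv}}\,\Xi(H),\qquad C_{n+1}=\overline{\operatorname{conv}}\,\Xi(\Phi^{-1}(C_n)).$$
These sets decrease, and they are nonempty because $\Phi$ is onto. Each $\Phi^{-1}(C_n)$ is bounded, so $\nu(C_{n+1})\le(c'/c)\nu(C_n)$. Thus $C=\bigcap C_n$ is nonempty, compact and convex, and $\Xi(\Phi^{-1}(C))\subset C$.

Let $P_C$ be the metric projection onto $C$. There is $z$ with $\Phi(z)=P_C\Xi(z)$. Then $z\in\Phi^{-1}(C)$, so $\Xi(z)\in C$ and $\Phi(z)=\Xi(z)$. □

**Theorem 2** Consider a problem of type $(\theta_1,\theta_2,\theta_3)$.

(i) If $\Theta\le\pi/2$, it has a solution.

(ii) If $\Theta<\pi-\vartheta(\phi)$, its solution set is nonempty and compact.

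*Proof.* Part (i) is classical. By (2), $F$ is monotone. Hence $F+\partial\phi$ is maximal monotone with bounded domain, and so it is onto [14].

For (ii), let $F_t$, $0\le t\le3$, be the piecewise affine path through
$$F_0=I,\qquad F_1=g^{-1},\qquad F_2=N\circ g^{-1},\qquad F_3=F.$$
Property (2) passes to inverses and to convex combinations with $I$. Therefore there are constants $0<l\le1\le L$ such that, for all $t$ and $x\ne y$,
$$l\|x-y\|\le\|F_tx-F_ty\|\le L\|x-y\|,\qquad\angle(F_tx-F_ty,x-y)\le\Theta. \tag{7}$$
Put $\Phi_t=F_t\circ P+I-P$, and fix $\omega$ with $\Theta+\vartheta(\phi)<\omega<\pi$. We claim that every bounded $A$ satisfies
$$\nu(\Phi_t(A))\ge\tfrac14\,l\cos(\omega/2)\,\nu(A). \tag{8}$$

If $\nu(A)>2\varepsilon$, then $A$ contains an $\varepsilon$-separated sequence $(z_n)$. We may assume that $y_n=Pz_n$ and $y_n^*=z_n-y_n$ satisfy (3) and (4). For $n\ne m$ put
$$u=y_n-y_m,\qquad v=y_n^*-y_m^*,\qquad w=F_ty_n-F_ty_m.$$
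Then $\Phi_tz_n-\Phi_tz_m=w+v$ and $\|w\|+\|v\|\ge l\|u+v\|\ge l\varepsilon$.

If $ab>0$, then (4) and (7) give $\angle(w,v)\le\omega$ for large $n,m$, and (1) applies. If $ab=0$, then $w\to0$ or $v\to0$. In either case $\|w+v\|\ge\frac12l\varepsilon\cos(\omega/2)$ for large $n\ne m$. This proves (8).

Each $\Phi_t-I$ has bounded range, and $\Phi_t-\Phi_s$ is $2L|t-s|$-Lipschitz. Since $\Phi_0=I$, finitely many applications of Lemma 2 show that $\Phi_3$ is stably solvable. Its zero set is thus nonempty. This set is also closed and bounded, hence compact by (8). Lemma 1 completes the proof. □

The bound in (ii) is the exact limit for compactness of solution sets whenever $\vartheta(\phi)>0$.

**Proposition 3** If $\vartheta(\phi)>0$ and $\Theta>\pi-\vartheta(\phi)$, some problem of type $(\theta_1,\theta_2,\theta_3)$ has a noncompact solution set.

*Proof.* Choose a sequence as in Definition 2 with $ab>0$, $\vartheta>0$ and $\Theta>\pi-\vartheta$. After finitely many terms are discarded, Gram–Schmidt orthogonalization gives an orthonormal system $\{e_n,e_n'\}$ with
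$$p_n=ae_n+o(1),\qquad q_n=b(\cos\vartheta\,e_n-\sin\vartheta\,e_n')+o(1).$$
Let $U_t$ rotate each oriented plane $(e_n,e_n')$ by $t$ and fix the orthogonal complement of these planes. Put $t_i=\theta_i(\pi-\vartheta)/\Theta$ and
$$g=y+U_{-t_3},\qquad N=U_{t_2},\qquad J_0=\tfrac baU_{t_1}-y^*,\qquad x_n=U_{t_3}p_n.$$
Then $g(x_n)=y_n$ and
$$d_n:=J_0(Nx_n)+y_n^*=\tfrac baU_{\pi-\vartheta}p_n+q_n\to0.$$
For large $n_0$, the points $Nx_n$ with $n\ge n_0$ are $a$-separated. Define
$$J(x)=J_0(x)-\sum_{n\ge n_0}\max\{0,\,1-2\|x-Nx_n\|/a\}\,d_n.$$
The Lipschitz constant of the sum tends to zero as $n_0\to\infty$. Since $t_1<\theta_1$, we have $J\in\mathcal M(\theta_1)$ for large $n_0$. All the separated points $x_n$, $n\ge n_0$, solve (5). □

A *set of revolution* is a set invariant under all orthogonal operators that fix some given finite-dimensional subspace $Y$ pointwise.

**Theorem 3** For a nonempty bounded closed convex set $K$, the following are equivalent.

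(a) For $g=I$ and all strongly monotone Lipschitz mappings $J,N$, the solution set of (5) is nonempty and compact.

(b) $\vartheta(K)=0$.

(c) $K$ is a limit, in the Hausdorff metric $\mathscr D$, of bounded closed convex sets of revolution.

*Proof.* With $\theta_3=0$, the sum $\Theta$ ranges over $(0,\pi)$. So (a) and (b) are equivalent by Theorem 2 and Proposition 3.

Assume (c), and take a sequence satisfying (3) with $ab>0$. Put $y_n'=y+(a/b)q_n$. The sequences $(y_n)$ and $(y_n')$ have the same weak limit, and their norms have the same limit. If $K'$ is a set of revolution about $Y$, there are therefore orthogonal operators $O_n$ fixing $Y$ with $\|O_ny_n-y_n'\|\to0$. Hence $\limsup d(y_n',K)\le2\mathscr D(K,K')$, and (c) gives $d(y_n',K)\to0$. Since $y_n^*$ is normal to $K$ at $y_n$,
$$0\ge\lim\langle y_n^*,y_n'-y_n\rangle=ab(1-\cos\vartheta).$$
This proves (b).

Assume (b). By (3), every bounded sequence $(z_n)$ has a subsequence along which $Pz_n-\tau z_n$ converges in norm for some $\tau\in[0,1]$. Indeed, take $\tau=a/(a+b)$, or any $\tau$ if $a=b=0$.

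Let $K$ lie in the ball of radius $R$ about $0$, and let $\varepsilon>0$. There is a finite-dimensional subspace $Y$ such that
$$d(Pz,\,Y+\mathbb Rz)\le\varepsilon\qquad\text{whenever }\|z\|\le R. \tag{9}$$
Otherwise we could choose $z_n$ violating (9) for $Y=\operatorname{span}\{z_j,Pz_j:j<n\}$, and $(Pz_n-\tau z_n)$ would be $\varepsilon$-separated for every $\tau$.

Let $z\in K$ and let $O$ be an orthogonal operator fixing $Y$. Join $z$ to $Oz$ by a circular arc in $z+Y^\perp$, of length at most $\pi R$, along which the norm is constant. At each point $z'$ of the arc, the tangent is orthogonal to $Y+\mathbb Rz'$. The gradient of $\frac12d(\cdot,K)^2$ is $I-P$, so (9) gives $d(Oz,K)^2\le2\pi R\varepsilon$. The closed convex hull of the union of all the sets $O(K)$ is thus a set of revolution within $\sqrt{2\pi R\varepsilon}$ of $K$. □

## 4. Nonexistence results

Let $X$ be the Hilbert space of square-summable sequences $w=(w_n)$ with $w_n\in\mathbb R^2$, and put $\|w\|_\infty=\sup_n|w_n|$. Let $X_k$ be the set of $v\in X$ with $\|v\|\le k$ and at most $k$ nonzero entries. A $2\times2$ matrix acts on $X$ entry by entry. For $\beta\ge1$, put $B=\operatorname{diag}(\beta^{-1},\beta)$.

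**Definition 3** The functional $\phi$ has *property* $(L_\beta)$ if for all $k\in\mathbb N$ and $\varepsilon>0$ there are $\rho,r>0$, $z_0\in H$ and a linear isometry $V:X\to H$ such that
$$\big\|r^{-1}V^*\big(P_\rho(z_0+rVv)-P_\rho z_0\big)-(I+B)^{-1}v\big\|_\infty\le\varepsilon,\qquad\forall v\in X_k. \tag{10}$$

We first show that this property produces unsolvable problems, and then that noncompactness alone implies $(L_1)$. Since (10) controls only sparse vectors, we need a sparse form of Theorem 1.

**Lemma 3** There are $c_0>0$ and a Lipschitz mapping $\Gamma:\ell_2\to\ell_2$ such that, for every $\xi$, the vector $\Gamma\xi$ has norm at most $1$, has at most $1/c_0$ nonzero entries, and satisfies $\|\xi-\Gamma\xi\|_\infty\ge c_0$.

*Proof.* Apply Theorem 1 to $C=\{\xi\in\ell_2:\sum|\xi_n|\le1\}$, and let $c>0$ be the infimum there. For $\xi\in\ell_2$, put $p=P_C\xi$ and $q=\Gamma_0p$. The projection inequality gives
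$$c^2\le\|p-q\|^2\le\langle\xi-q,p-q\rangle\le2\|\xi-q\|_\infty.$$
Take $c_0=c^2/4$ and $(\Gamma\xi)_n=\operatorname{sign}(q_n)\max\{|q_n|-c_0,0\}$. □

**Lemma 4** Let $\phi$ have property $(L_\beta)$, and define $t^*\in(\pi/2,\pi]$ by $\cos t^*=-2/(\beta+\beta^{-1})$. If $\Theta>t^*$, some problem of type $(\theta_1,\theta_2,\theta_3)$ has no approximate solutions.

*Proof. Step 1: constants.* Let $U_\tau$ be the rotation of $\mathbb R^2$ by $\tau$. The determinant
$$\det(U_\tau+B)=2+(\beta+\beta^{-1})\cos\tau$$
is positive on $[0,t^*)$ and vanishes at $t^*$. Choose $\varepsilon\in(0,1/4)$ such that
$$\cos(\theta_it^*/\Theta)-5\varepsilon\ge(1+5\varepsilon)\cos\theta_i\qquad\text{whenever }\theta_i>0. \tag{11}$$
Let $L_0$ be a Lipschitz constant of $\Gamma$. Choose $t\in(0,t^*)$ so close to $t^*$ that the least singular value $\sigma>0$ of $\Lambda=U_t+B$ satisfies $4\sigma(L_0+1)\le\varepsilon$. Take a unit vector $e\in\mathbb R^2$ with $|\Lambda e|=\sigma$.

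Let $\sigma'>0$ be the minimum over $\tau\in[0,t]$ of the least singular value of $U_\tau+B$, and put
$$R_0=2+4/\sigma',\qquad R_1=R_0\exp(1/\varepsilon),\qquad\delta_1=\sigma c_0/4,\qquad\delta_0=\delta_1\exp(-1/\varepsilon).$$
Let $\eta$ equal $1$ on $[0,R_0]$ and $0$ on $[R_1,\infty)$. Let $\zeta$ equal $0$ on $[0,\delta_0]$ and $1$ on $[\delta_1,\infty)$. On the remaining intervals, interpolate both functions affinely in the logarithm of the argument. Then
$$a|\eta(b)-\eta(a)|\le\varepsilon(b-a),\qquad a|\zeta(b)-\zeta(a)|\le\varepsilon(b-a),\qquad0\le a\le b. \tag{12}$$

*Step 2: the mappings.* Define $S_s:X\to X$ by
$$(S_sw)_n=U_{s\eta(\|w\|)\zeta(|w_n|)}\,w_n.$$
These mappings preserve each $|w_n|$, so $S_s\circ S_{s'}=S_{s+s'}$.

Let $|s|\le\pi/2$ and $\|w'\|\le\|w\|$. In the difference $S_sw-S_sw'$, first replace $\eta(\|w'\|)$ by $\eta(\|w\|)$. Then, in each entry, rotate the shorter of $w_n,w_n'$ by the angle assigned to the longer. By (12), each of these two changes has norm at most $|s|\varepsilon\|w-w'\|$. What remains is $w-w'$ with each entry rotated by at most $|s|$. Thus $S_s$ is $(1+4\varepsilon)$-Lipschitz and
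$$\langle S_sw-S_sw',w-w'\rangle\ge(\cos s-4\varepsilon)\|w-w'\|^2.$$

For $w\in X$, put $\xi=(\langle w_n,e\rangle)_n\in\ell_2$ and
$$W(w)_n=\eta(\|w\|)\,(\Gamma\xi)_n\,\Lambda e.$$
Then $\|W(w)\|\le\sigma\le1$, and $W$ has Lipschitz constant at most $\sigma(L_0+1)\le\varepsilon/4$. With $t_i=\theta_it/\Theta$, define
$$g=S_{-t_3},\qquad N=S_{t_2},\qquad J=S_{t_1}-W\circ S_{-t_2}\circ S_{-t_3}.$$
The second term of $J$ is $\varepsilon$-Lipschitz. By (11), these mappings satisfy on $X$ the inequalities defining their respective classes, with $\lambda=1+5\varepsilon$ when $\theta_i>0$. When $\theta_i=0$, the mapping is the identity. Moreover,
$$F=J\circ N\circ g^{-1}=S_t-W.$$

*Step 3: two properties of $F$.* For $w\in X$, write $v=w-F(w)$ and $D=F(w)+Bw$. If $\|w\|\ge R_1$, then $v=0$. Otherwise $\|v\|\le2R_1+1$, and $v$ has at most $(R_1/\delta_0)^2+1/c_0$ nonzero entries. So $v\in X_k$ for some $k$ independent of $w$.

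Put $c_1=\min\{\sigma c_0/2,\ \delta_0/R_1\}$. We claim that
$$\|w\|\le\|v\|+1\quad\Longrightarrow\quad\|D\|_\infty\ge c_1. \tag{13}$$

If $\|w\|\le R_0$, every entry with $|w_n|\ge\delta_1$ is rotated by exactly $t$ under $S_t$. Hence, for every $n$,
$$|D_n|\ge|\Lambda(w_n-(\Gamma\xi)_ne)|-2\delta_1\ge\sigma|\xi_n-(\Gamma\xi)_n|-2\delta_1.$$
Lemma 3 gives $\|D\|_\infty\ge\sigma c_0/2$.

If $R_0<\|w\|\le\|v\|+1$, then $v\ne0$, so $\|w\|<R_1$. Let $w'$ and $D'$ be the restrictions of $w$ and $D$ to the set $\{n:|w_n|>\delta_0\}$, which has at most $(R_1/\delta_0)^2$ elements. Since $\|v\|\le2\|w'\|+1$, we have $\|w'\|\ge2/\sigma'$. Therefore $\|D'\|\ge\sigma'\|w'\|-1\ge1$, and $\|D\|_\infty\ge\delta_0/R_1$. This proves (13).

*Step 4: transfer to $\phi$.* Apply Definition 3 with this $k$ and with tolerance $\varepsilon_1=c_1/(4+4\beta)<1$. Identify $X$ with $V(X)$, and extend $J,N,g$ by the identity on $X^\perp$. The extensions lie in the required classes. Put $y_0=P_\rho z_0$ and
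$$\widetilde P(v)=r^{-1}\big(P_\rho(z_0+rv)-y_0\big).$$
This mapping is nonexpansive and vanishes at $0$.

For $y\in H$, let $w$ be its projection onto $X$, so that $y-F(y)=w-F(w)=v\in X_k$. Suppose that $\|y-\widetilde Pv\|\le\varepsilon_1$. Then $\|w\|\le\|v\|+1$, while (10) gives
$$\|D\|_\infty=\|(I+B)w-v\|_\infty\le2(1+\beta)\varepsilon_1<c_1.$$
This contradicts (13). Hence
$$\|y-\widetilde P(y-F(y))\|>\varepsilon_1,\qquad\forall y\in H. \tag{14}$$

Finally, put $\widehat g=y_0+rg$ and $\widehat J=(rJ-z_0+y_0)/\rho$, which lie in the same classes as $g$ and $J$. By (14),
$$\big\|\widehat g(x)-P_\rho\big(\widehat g(x)-\rho\widehat J(N(x))\big)\big\|>r\varepsilon_1,\qquad\forall x\in H.$$
The mapping $(y,y^*)\mapsto y-P_\rho(y+\rho y^*)$ is Lipschitz and vanishes on $G_\phi$. So the problem with data $\widehat J,N,\widehat g$ has no approximate solutions. □

For finite real sequences, write $a\oplus b$ for concatenation, $\|a\|$ for the Euclidean norm and $a^+$ for the positive part. Call a real function $h$ on such sequences *admissible* if inserting zeros does not change its value and
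$$|h(a)-h(b)|\le\max\{\|a\|,\|b\|\}\,\|a-b\|$$
for sequences of equal length. The next lemma adapts Lemberg's construction [12]. It will be important that the sequence $u$ does not depend on $h$.

**Lemma 5** For all $m\in\mathbb N$ and $\delta>0$ there is a finite sequence $u$, with $\|u\|=1$ and $\|u^+\|^2=1/2$, such that
$$|h(s_1u\oplus\dots\oplus s_mu)-h(\|s\|u)|\le\delta\|s\|^2$$
for every admissible $h$ and every $s\in\mathbb R^m$.

*Proof.* Say that two sequences are $d$-close if they can be brought within distance $d$ by inserting zeros. Fix an integer $q\ge9m/\delta^2$ and an even integer $p\ge18/\delta^2$.

On the finitely supported functions on $[0,1)$, with the $\ell_2$ norm, define isometries
$$(T_na)(x)=n^{-1/2}a(nx\bmod1).$$
They satisfy $T_nT_{n'}=T_{nn'}$. Read from left to right, $T_na$ is $n^{-1/2}$ times the $n$-fold concatenation $a^{\oplus n}$.

Let $a$ be the indicator of one irrational point. The vectors $T_na$ then have disjoint supports. Let $\mathcal F$ be the set of divisors of $(q!)^j$, and put $w=|\mathcal F|^{-1/2}\sum_{n\in\mathcal F}T_na$. For $1\le n\le q$,
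$$\|T_nw-w\|^2=|n\mathcal F\,\triangle\,\mathcal F|/|\mathcal F|\longrightarrow0\qquad(j\to\infty),$$
because the prime exponents of the members of $\mathcal F$ fill a box whose sides tend to infinity. Fix $j$ so that $\|T_nw-w\|\le\delta/6$ for all these $n$.

Obtain $u$ from $w$ by replacing each nonzero entry $c$ by the block $c\,p^{-1/2}(1,-1,\dots,1,-1)$ of length $p$. Then $\|u\|=1$ and $\|u^+\|^2=1/2$, and $u$ is $\delta/6$-close to $n^{-1/2}u^{\oplus n}$ for $1\le n\le q$. Shifting each block by one place shows that $u$ is $\sqrt{2/p}$-close to $-u$.

Since $h(c\,\cdot)/c^2$ is admissible for $c>0$, we may assume $\|s\|=1$. Choose integers $n_i\ge0$ with sum $q$ and $|s_i^2-n_i/q|\le1/q$. Consider the unit sequences
$$\bigoplus_is_iu,\qquad\bigoplus_i|s_i|u,\qquad\bigoplus_i\sqrt{n_i/q}\;u,\qquad q^{-1/2}u^{\oplus q},\qquad u.$$
Consecutive ones are $d$-close with $d=\sqrt{2/p}$, $\sqrt{m/q}$, $\delta/6$ and $\delta/6$, respectively. These numbers have sum at most $\delta$. □

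**Lemma 6** If $\phi$ has a noncompact sublevel set, it has property $(L_1)$.

*Proof.* Translating $\phi$ and adding a constant, we may assume that $\phi\ge0$ and that a sublevel set $\{\phi\le C\}$ contains $0$ and points $x_n=ae_n+o(1)$, where $a>0$ and $(e_n)$ is orthonormal.

Given $k$ and $\varepsilon\in(0,1)$, put $l=2k+1$. Choose $\gamma\in(0,1/2)$ and $\delta>0$ with
$$\gamma l^4\le\varepsilon^2/12,\qquad\delta(\gamma^{-2}+l^2)\le\varepsilon^2/12.$$
Take $u$ from Lemma 5 with $m=l+1$. Put $r_0=a/\sum_i|u_i|$, and choose $\rho>0$ with $\rho C<\gamma r_0^2/2$.

Apply Proposition 2 to $f=f_\rho$, and define
$$h(b)=\lim\Big[f\Big(\sum_ib_ie_{n_i}\Big)-f(0)\Big].$$
The gradient of $z\mapsto f(z)-\langle P_\rho0,z\rangle$ has norm at most $\|z\|$, and $\langle P_\rho0,e_n\rangle\to0$. So $h$ is admissible. The function $\chi(t)=h(tu)$ vanishes at $0$, and it inherits from $f$ convexity and a bounded, $1$-Lipschitz derivative.

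The point $(r_0/a)\sum_iu_i^+x_{n_i}$ belongs to the convex set $\{\phi\le C\}$. Using it in the definition of $f$, and noting that $f(0)\le0$, we find
$$\chi(r_0)\ge\tfrac14r_0^2-\rho C>(\tfrac12-\gamma)\,r_0^2/2.$$
Thus $\chi'(t)>(\frac12-\gamma)t$ for some $t>0$. As $\chi'$ is continuous and bounded, there is $R>0$ with
$$\chi'(R)=(\tfrac12-\gamma)R.$$

Put $r=\gamma R$. Let $b_0,b_1,\dots$ be the orthonormal vectors obtained by placing the coefficients of $u$ on successive disjoint blocks of $(e_n)$. For finitely supported real sequences $v$, define the convex function
$$\Omega(v)=r^{-2}\Big[f\Big(Rb_0+r\sum_{n\ge1}v_nb_n\Big)-f(0)-\chi(R)\Big].$$
Suppose that $\|v\|\le l$ and that $v$ has at most $l$ nonzero entries. Put
$$\Delta=(R^2+r^2\|v\|^2)^{1/2}-R\le\gamma rl^2/2.$$
If the blocks start far enough out, Proposition 2 and Lemma 5 give, uniformly in such $v$,
$$\big|\Omega(v)-r^{-2}[\chi(R+\Delta)-\chi(R)]\big|\le\varepsilon^2/12+\delta(\gamma^{-2}+l^2)\le\varepsilon^2/6.$$
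Also, $2R\Delta=r^2\|v\|^2-\Delta^2$ and $0\le\chi(R+\Delta)-\chi(R)-\chi'(R)\Delta\le\Delta^2/2$. Hence
$$\big|\chi(R+\Delta)-\chi(R)-\tfrac14r^2\|v\|^2\big|\le\tfrac12\gamma r^2l^2+\tfrac12\Delta^2\le\gamma l^4r^2.$$
Altogether, $|\Omega(v)-\frac14\|v\|^2|\le\varepsilon^2/4$.

Now let $\|v\|\le k$, with at most $2k$ nonzero entries. The last estimate applies to $v$ and to the sequences obtained by changing any one entry by $\pm\varepsilon$. Convexity then gives
$$|\partial_n\Omega(v)-v_n/2|\le\varepsilon/4+\varepsilon/2<\varepsilon,\qquad\forall n\ge1.$$
With $z_0=Rb_0$, we have $\partial_n\Omega(v)=r^{-1}\langle P_\rho(z_0+r\sum_jv_jb_j),b_n\rangle$. Subtract the case $v=0$, and group $b_1,b_2,\dots$ in pairs to define $V$. This yields (10) for $\beta=1$, with $4\varepsilon$ in place of $\varepsilon$. □

We can now prove the main result.

**Theorem 4** Let $\Theta>\pi$. Every problem of type $(\theta_1,\theta_2,\theta_3)$ has a solution if and only if all sublevel sets of $\phi$ are compact. If one of them is not compact, some problem of this type has no approximate solutions.

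*Proof.* The last assertion follows from Lemmas 6 and 4, since $t^*=\pi$ for $\beta=1$.

Suppose that the sublevel sets are compact. For a fixed $y\in\operatorname{dom}\phi$ we have $\phi(Pz)\le\phi(y)+\frac12\|y-z\|^2$, so $P$ maps bounded sets to relatively compact sets. The mapping $z\mapsto Pz-F(Pz)$ has the same property and has bounded range. By Schauder's theorem it has a fixed point, which solves (6). □

Say that $\phi$ has *critical angle* $\tau$ if all problems with $\Theta<\tau$ are solvable, while each type with $\Theta>\tau$ contains an unsolvable problem. By Theorems 2–4, every noncompact set satisfying Theorem 3(c) has critical angle $\pi$. The next result shows that every value in $[\pi/2,\pi]$ occurs.

**Theorem 5** (i) Let $Q$ be a bounded, self-adjoint, positive and invertible operator on $H$. Let $m$ and $M$ be the least and greatest points of its essential spectrum. The ellipsoid $K=\{y:\langle Qy,y\rangle\le1\}$ has critical angle
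$$\pi-\vartheta(K)=\pi-\arcsin\frac{M-m}{M+m}.$$

(ii) The unit ball of a closed subspace of infinite dimension and infinite codimension has critical angle $\pi/2$.

*Proof.* (i) Put $\vartheta_0=\arcsin\frac{M-m}{M+m}$, so that $\cos\vartheta_0=2\sqrt{mM}/(M+m)$.

In Definition 2 we have $y_n^*=\lambda_nQy_n$ with $\lambda_n\ge0$ bounded. Along a subsequence, $q_n=\lambda Qp_n+o(1)$, and $\lambda>0$ if $b>0$. The negative part of $(M-Q)(Q-m)$ is compact and $(p_n)$ is weakly null. As in the Kantorovich inequality, it follows that
$$(M+m)\langle Qp_n,p_n\rangle\ge\|Qp_n\|^2+mM\|p_n\|^2-o(1)\ge2\sqrt{mM}\,\|Qp_n\|\,\|p_n\|-o(1).$$
Hence $\vartheta(K)\le\vartheta_0$.

Take a boundary point $y_0$, and put $\lambda_0=(mM)^{-1/2}$ and $z_0=y_0+\lambda_0Qy_0$. Near $z_0$ we have $Pz=(I+\lambda(z)Q)^{-1}z$, where $\lambda(z)$ solves
$$\langle Q(I+\lambda Q)^{-2}z,z\rangle=1.$$
The left side has negative derivative in $\lambda$. By the implicit function theorem, $P$ is Fréchet differentiable at $z_0$, and $P'(z_0)-(I+\lambda_0Q)^{-1}$ has rank at most one.

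Choose an orthonormal sequence $(b_j)$ with $(Q-m)b_{2j-1}\to0$ and $(Q-M)b_{2j}\to0$. Put $\beta=\sqrt{M/m}$, and let $c_j$ alternate between $(1+\beta^{-1})^{-1}$ and $(1+\beta)^{-1}$. Then $P'(z_0)b_j-c_jb_j\to0$. Discarding finitely many pairs and taking $r$ small, we obtain (10). So $K$ has property $(L_\beta)$, and $t^*=\pi-\vartheta_0$.

Theorem 2 and Lemma 4 show that the critical angle is $\pi-\vartheta_0$. They also exclude $\vartheta(K)<\vartheta_0$.

(ii) On the unit ball of $H$, the mapping $P$ is the orthogonal projection onto the given subspace. Choose orthonormal sequences $(e_j)$ in the subspace and $(e_j')$ in its orthogonal complement. For any $\beta\ge1$, define $c_j$ as above, and let $V$ send the $j$th real basis vector of $X$ to $\sqrt{c_j}\,e_j+\sqrt{1-c_j}\,e_j'$. With $z_0=0$ and $r=1/k$, the left side of (10) is zero. Since $t^*\to\pi/2$ as $\beta\to\infty$, Lemma 4 and Theorem 2(i) complete the proof. □

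**Remark 2** The functional in [6] may depend on $x$. Take $g=I$ and the moving functional $\phi(\cdot-\psi(x))$, where $\psi$ is $\mu$-Lipschitz and $\mu<1$. This gives problem (5) with $I-\psi$ in place of $g$.

The mapping $I-\psi$ is strongly monotone and Lipschitz, and it satisfies (2) with $\theta=\arcsin\mu$. The existence proofs use nothing more. Conversely, if $g\in\mathcal M(\theta_3)$, rescaling the unknown makes $\lambda=\cos\theta_3$, and then $I-g$ is $(\sin\theta_3)$-Lipschitz. So Theorems 2, 4 and 5 hold for these moving functionals with $\theta_3=\arcsin\mu$.

The last example shows that compactness of the solution set cannot be omitted from Theorem 3(a).

**Example 1** Let $(e_j)$ be the standard basis of $\ell_2$, and let
$$K=\{y:\|y\|\le1,\ \langle y,e_j\rangle\le4/5\text{ for all }j\}.$$
The pairs $(\frac45e_{2n}+\frac35e_{2n+1},\,e_{2n})$ show that $\vartheta(K)\ge\arccos\frac45>0$. Nevertheless, $K$ has critical angle $\pi$.

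Let $\Theta<\pi$, and let $Z$ be the set of $y$ in the unit ball with $F(y)=-\lambda y$ for some $\lambda\ge0$. If $y,y'\in Z$ have multipliers $\lambda,\lambda'$, then (1) and (7) give
$$l\cos(\Theta/2)\,\|y-y'\|\le\|Fy-Fy'+\lambda(y-y')\|\le|\lambda-\lambda'|.$$
Moreover, $y\to0$ as $\lambda\to\infty$. Thus $Z$ is relatively compact, and there is $j_0$ with $\langle y,e_j\rangle<4/5$ for all $y\in Z$ and $j>j_0$.

Keeping only the constraints with $j\le j_0$ gives a set of revolution $K_0\supset K$. By Theorems 2 and 3, the problem on $K_0$ has a solution $x$. Put $y=g(x)$. If $\langle y,e_j\rangle=4/5$ for some $j\le j_0$, all other coordinates of $y$ are at most $3/5$. Otherwise $K_0$ has the same normal cone at $y$ as the ball, so $y\in Z$. In both cases $y\in K$, and $x$ solves the problem on $K$. Since $K$ is not compact, Theorem 4 gives the claim.

## 5. Conclusion and future recommendations

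For strongly monotone Lipschitz data in Hilbert space and a convex functional with bounded domain, the co-variational inequality problem is solvable when $\Theta<\pi-\vartheta(\phi)$. Apart from $\vartheta(\phi)$, this condition involves only the ratios of the monotonicity and Lipschitz constants. The bound cannot be raised on any ellipsoid, and $\pi/2$ is the best bound valid for all sets. No functional with a noncompact sublevel set allows a bound above $\pi$.

Two questions are left open. We have not settled solvability at the critical angle itself when that angle exceeds $\pi/2$. We also have no formula for the solvability threshold of an arbitrary noncompact set, and Example 1 shows that it can be strictly larger than $\pi-\vartheta(K)$.
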